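# Phase transitions in the minimax estimation of circular trend surfaces with wrapped Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directions recorded over a region, such as those of sea waves, are often described by a smooth circular trend plus a wrapped Gaussian spatial error. Existing asymptotic theory suggests that such a trend is about as hard to estimate as a real-valued one. We show that it can be harder by a power of the sample size, or even impossible. We consider Hölder trends on a regular planar grid, with unwrapped errors whose spectral density is of order $\sigma^2|\omega|^{2a}$, $a>-1$. For $a\le0$, wrapping does not change the minimax rate. For $a>0$, it replaces $a$ by its integer part when $\sigma$ is small enough, and by zero when $\sigma$ is large enough. Thus, for $a\ge1$, the exponent of the rate depends on the noise level. For conditional autoregressive errors whose range is a fractional power of the grid side, the real-valued rate is attained at low noise, and no consistent estimator exists at high noise. All rates are exact up to constants. The critical noise levels are not located.

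*Keywords:* Angular risk, Circular data, Kosterlitz–Thouless transition, Minimax rate, Phase unwrapping, Spatial correlation

## 1 Introduction

The directions of waves, winds and currents are angles. They are usually measured at many sites of a region, and nearby values are dependent. A standard model for this dependence is the wrapped Gaussian process of Jona-Lasinio et al. (2012), obtained by reducing a Gaussian field modulo $2\pi$. Markov versions of it have been fitted to large wave direction datasets (Hazra 2026).

The trend of such data can be estimated by smoothing the sine and the cosine of the response and taking the angle of the result. This arctangent estimator was studied by Di Marzio et al. (2013), Meilán-Vila et al. (2021b) and Nguyen et al. (2023). Our starting point is the work of Meilán-Vila et al. (2021a), who allowed spatially correlated errors. They found that short-range correlation multiplies the asymptotic variance by a constant, as it does for a real-valued response. More recently, Chouaf and Liu (2026) considered local Fréchet regression under spatial dependence. To our knowledge, it has remained open how well a circular trend can be estimated under spatial correlation, and whether the parallel with real-valued responses extends to the best possible estimators.

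For real-valued responses, the rate is governed by the spectral density of the errors near the origin. If it behaves like $\sigma^2|\omega|^{2a}$, estimation is slower than for independent data when $a<0$ (Hall and Hart 1990) and faster when $a>0$ (Beran and Feng 2002). The noise level $\sigma$ only affects constants.

We show that circular responses on a planar grid behave differently.

- For $a>0$ and small $\sigma$, the minimax rate is the real-valued rate for $\lfloor a\rfloor$. For large $\sigma$, it is the rate for independent data (Theorem 1). The two regimes already differ for a nearest-neighbor moving average.
- Positive correlation produces a transition too. Consider conditional autoregressive (CAR) errors with range $N^\nu$, $0<\nu<1$, on an $N\times N$ grid. The arctangent estimator attains the real-valued rate when $\sigma^2<4\pi$. For large $\sigma$, no estimator is consistent, although the real-valued rate is unchanged (Theorem 2).
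- In any dimension $d$, there is no transition when $|a|<d/2$, and the arctangent estimator is then rate optimal (Theorem 3).

The closest earlier result is due to Garban and Sepúlveda (2020). They proved that the macroscopic observables of a planar Gaussian free field can be recovered from its values modulo $2\pi$ at low noise, but not at high noise. Their model has no trend. Their negative result, based on Fröhlich and Spencer (1981), says that a positive fraction of the variance is lost. In Theorem 2, the Fisher information falls from a power of $N$ to a constant. The unwrapping of Gaussian vectors has also been studied in information theory (Romanov and Ordentlich 2019).

The proofs rest on two tools. One bounds the information in wrapped data by the error of unwrapping a dual field. The other is a multiscale unwrapping procedure. Its cluster-and-correct structure is borrowed from Gács (2001) and Bravyi and Haah (2013), and it exploits the logarithmic balance between energy and entropy found by Kosterlitz and Thouless (1973).

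Section 2 describes the model and the estimators. Section 3 states the theorems and the two tools. Section 4 discusses limitations and open questions. Proofs are collected in the Appendix.

## 2 Regression model and estimators

The model is given in Section 2.1. Section 2.2 recalls the arctangent estimator, and Section 2.3 introduces an estimator based on unwrapping.

A *field* is a function on $\mathbb Z^d$. We write $\langle u,v\rangle=\sum_xu_xv_x$, $\|u\|_q$ for the $\ell^q$ norm, and $\hat u(\omega)=\sum_xu_xe^{-\mathrm i\omega^\top x}$. Integrals in $\omega$ are averages over $[-\pi,\pi]^d$. Distances are Euclidean, and $B(x,r)$ is a closed ball. The forward difference in direction $i$ is $\nabla_i$, and $|\nabla^jg|$ is the largest absolute value of the mixed differences of $g$ of order $j$. We put
$$\lambda_j(\omega)=\sum_{i=1}^d|1-e^{\mathrm i\omega_i}|^{2j}\asymp|\omega|^{2j}.$$
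The positive constants $c$, $C$ and those implicit in $\asymp$ do not depend on the sample size or on the trend.

### 2.1 A circular regression model on a grid

Let $\Lambda=\{1,\dots,N\}^d$ and $n=N^d$. We observe
$$\Theta_x=[m_x+\varepsilon_x]\ (\mathrm{mod}\ 2\pi),\qquad m_x=m(x/N),\qquad x\in\Lambda. \tag{1}$$
Here $m:[0,1]^d\to\mathbb R$ is the trend, and $\varepsilon$ is a centered stationary Gaussian field with
$$\mathrm{Cov}(\varepsilon_x,\varepsilon_y)=\int e^{\mathrm i\omega^\top(x-y)}s(\omega).$$
On the scale of the unit cube the correlation shrinks as $n$ grows. Hence (1) is a lattice counterpart of the framework of Meilán-Vila et al. (2021a).

Fix $\beta,H>0$, and let $p$ be the largest integer smaller than $\beta$. The class $\mathcal M$ consists of the functions whose derivatives up to order $p$ are bounded by $H$, those of order $p$ being $(\beta-p)$-Hölder with constant $H$. The minimax risk for the circular average squared error is
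$$\mathcal R_n=\inf_{\hat m}\sup_{m\in\mathcal M}\ \mathbb E\,\frac1n\sum_{x\in\Lambda}\{1-\cos(\hat m_x-m_x)\},$$
where randomized estimators are allowed. We denote by $\mathcal R_n^E$ the same quantity when the real numbers $m_x+\varepsilon_x$ are observed. Clearly $\mathcal R_n^E\le\mathcal R_n$.

For $b>-d/2$, define
$$\psi_n(b)=n^{-\frac{2\beta(d+2b)}{d(2\beta+d+2b)}},\qquad L_b=\big\lfloor N^{\frac{2\beta}{2\beta+d+2b}}\big\rfloor ,$$
so that $(L_b/N)^{2\beta}\asymp L_b^{-d-2b}\asymp\psi_n(b)$. In the plane, $\psi_n(b)=n^{-\beta(1+b)/(\beta+1+b)}$.

### 2.2 The arctangent estimator

Fix a nonzero, nonnegative $C^\infty$ kernel $K$ supported in $[1/4,3/4]^d$. Given a site $z$ and an integer $L\le N$, take a cube $Q=y+\{1,\dots,L\}^d\subset\Lambda$ containing $z$. Fit a polynomial of degree $p$ by least squares with weights $K((x-y)/L)$, and evaluate it at $z$. This defines a linear functional $\langle w,\cdot\rangle$.

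The normalized moment matrix of the fit has a positive definite limit. For large $L$, therefore, $L^dw$ is the rescaled product of $K$ and a polynomial with bounded coefficients, and
$$\langle w,P\rangle=P(z)\ \text{ if }\deg P\le p,\qquad \|\nabla^kw\|_\infty\le C_kL^{-d-k}\ \text{ for all }k\ge0. \tag{2}$$
The arctangent estimator with bandwidth $L/N$ is
$$\tilde m_z=\mathrm{arctan2}\big[\langle w,\sin\Theta\rangle,\langle w,\cos\Theta\rangle\big]. \tag{3}$$

### 2.3 An estimator based on multiscale unwrapping

Let $d=2$ and fix an integer $j\ge1$. A finitely supported integer field is *neutral* if it is orthogonal to all polynomials of degree less than $j$. We do not try to unwrap the data exactly. We try to make only neutral mistakes, because smooth weights nearly cancel them.

Put
$$\gamma=j+10,\qquad M=4\gamma,\qquad M_1=M+M^2,\qquad\theta=M_1^{-2}.$$
Let $R_0$ be a large integer and $R_k=R_{k-1}^\gamma$. Fix a smooth function $\chi$ equal to 1 on $[-\infty,1/3]$ and to 0 on $[2/3,\infty)$.

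The input of the procedure is a real field known modulo 1. Let $u_0$ be its representative in $[-1/2,1/2)$. Step $k\ge1$ uses
$$R=R_{k-1},\qquad\rho=R^{\gamma-1},\qquad r_i=R^{\gamma-2+i\theta},$$
together with the following notions.

- The *tests* at a site $x$ are the fields
$$g(y)=(y-x)^\alpha\,\chi\Big(\frac{\log(|y-x|/r_i)}{\theta\log R}\Big),$$
where $\alpha$ is a multi-index of order less than $j$ and $i\in\{0,\dots,1/\theta-1\}$.
- A site is an *alarm* of a field $u$ if $|\langle u,g\rangle|\ge1/2$ for some test $g$ at that site.
- An integer field is *simple* if it is bounded by $R^2$ and its support is covered by $M$ balls of radius $2R$ centered at sites.
- The *$t$-components* of a set are its connected components when points at distance at most $t$ are joined.

**Step $k$.** Consider each $10M\rho$-component $\mathcal A$ of the alarms of $u_{k-1}$ whose diameter is at most $12M^2\rho$. Look for a simple field $f$, supported within distance $3M\rho$ of $\mathcal A$, such that $u_{k-1}-f$ has no alarm within distance $4M\rho$ of $\mathcal A$. If there is one, select the lexicographically first. Let $f_k$ be the sum of the selected fields, and put $u_k=u_{k-1}-f_k$.

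To estimate $m_z$, take $Q$ and $w$ as in Section 2.2 with $L=L_j$. Take $R_0$ and $\tau_0$ from Proposition 2 below with $A=\gamma(j+1)(j+2)$. Let $\bar k$ be the largest integer with $R_{\bar k}\le L^{1/(j+2)}$.

1. Evaluate (3), with window side $L_0$, at the nodes $y+(1,1)+\lfloor L/(p+1)\rfloor(i_1,i_2)$, where $i_1,i_2\ge0$ and $i_1+i_2\le p$. Round these angles to multiples of $2\pi/L$. Lift the first to $[0,2\pi)$ and the others to within $\pi$ of it. Let $P$ be the interpolating polynomial of degree at most $p$.
2. Generate $\Delta=\nabla_1^jW_1''+\nabla_2^jW_2''$ from independent $N(0,\tau_0^2)$ variables $W_i''(x)$.
3. Run $\bar k$ steps on the input $(\Theta-P)/(2\pi)+\Delta$ modulo 1, and set
$$\hat m_z=P(z)+2\pi\langle w,u_{\bar k}-\Delta\rangle. \tag{4}$$

By Proposition 2, the last step only uses the input on $Q$ when $N$ is large. The estimator depends on $j$ and $\beta$, but it does not otherwise use the spatial correlation.

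## 3 Theoretical results

Section 3.1 gives the minimax rates. Section 3.2 states the two results from which they are derived.

### 3.1 Minimax rates

We use the following assumptions.

- **(A1)** The data follow model (1), with $m\in\mathcal M$ and $s>0$ almost everywhere.
- **(A2)** The density $s$ does not depend on $n$. For some $a>-d/2$, $\sigma>0$ and $\kappa\ge1$,
$$\kappa^{-1}\sigma^2|\omega|^{2a}\le s(\omega)\le\kappa\sigma^2|\omega|^{2a},\qquad\omega\in[-\pi,\pi]^d .$$
- **(A3)** $d=2$ and $s=\sigma^2/(\lambda_1+\xi^{-2})$, where $\xi=N^\nu$, and $\sigma>0$ and $\nu\in(0,1)$ are fixed.

Assumptions (A2) and (A3) are alternatives. In (A2), the case $a=0$ contains ordinary short-range models, and $a<0$ corresponds to long memory. Errors with $a>0$ are called antipersistent: they tend to cancel over large regions, as errors produced by differencing do. For example, $\varepsilon=\nabla_1W_1+\nabla_2W_2$, with independent $N(0,\sigma^2)$ variables $W_i(x)$, has $a=1$. Assumption (A3) is the nearest-neighbor CAR model, with conditional variance close to $\sigma^2/4$ and a range of $\xi$ grid steps.

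**Theorem 1.** *Let $d=2$ and assume (A1) and (A2). Then $\mathcal R_n^E\asymp\psi_n(a)$ for every $\sigma$. For circular responses the following hold.*

*(i) If $-1<a<1$, then $\mathcal R_n\asymp\psi_n(\min\{a,0\})$ for every $\sigma$.*

*(ii) If $a\ge1$, there are $0<\sigma_0<\sigma_1<\infty$, depending only on $a$ and $\kappa$, such that*
$$\mathcal R_n\asymp\begin{cases}\psi_n(\lfloor a\rfloor)&\text{if }\sigma\le\sigma_0,\\ \psi_n(0)&\text{if }\sigma\ge\sigma_1.\end{cases}$$

*The first rate in (ii) is attained by (4) with $j=\lfloor a\rfloor$. The other circular rates are attained by (3).*

Table 1 illustrates the result.

**Table 1.** Exponent $e$ in the minimax risk $n^{-e}$, for $d=2$ and $\beta=2$.

| $a$ | $-1/2$ | $0$ | $1/2$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|---|---|
| Real response, any $\sigma$ | 2/5 | 2/3 | 6/7 | 1 | 10/9 | 6/5 |
| Circular response, small $\sigma$ | 2/5 | 2/3 | 2/3 | 1 | 1 | 6/5 |
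| Circular response, large $\sigma$ | 2/5 | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 |

**Theorem 2.** *Assume (A1) and (A3). Then $\mathcal R_n^E\asymp n^{-(1-\nu)\beta/(\beta+1)}$ for every $\sigma$. For circular responses the following hold.*

*(i) If $\sigma^2<4\pi$, then $\mathcal R_n\asymp\mathcal R_n^E$, and this rate is attained by (3).*

*(ii) There is $\sigma_2<\infty$, depending only on $\nu$, such that $\liminf_n\mathcal R_n>0$ if $\sigma\ge\sigma_2$. This remains true when $\mathcal M$ is replaced by a suitable fixed pair of $C^\infty$ trends.*

**Theorem 3.** *Let $d\ge1$ and assume (A1). If $s$ is fixed and bounded, and $\int s^{-1-\epsilon}<\infty$ for some $\epsilon>0$, then $\mathcal R_n\asymp\psi_n(0)$. Under (A2) with $|a|<d/2$, $\mathcal R_n\asymp\psi_n(\min\{a,0\})$ for every $\sigma$. These rates are attained by (3).*

In particular, errors with $a=1$ produce a transition in the plane, but not in any dimension $d\ge3$.

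**Remark 3.1.** No choice of weights lets the arctangent estimator profit from antipersistence. Assume (A2) with $a>0$, and let $\ell=\mathbb E\cos\varepsilon_0$. Then
$$\mathrm{Cov}(\sin\varepsilon_x,\sin\varepsilon_y)=\ell^2\sinh \mathrm{Cov}(\varepsilon_x,\varepsilon_y).$$
So the sine process has spectral density at least $\ell^2(s*s*s)/6\ge c$. Now take $m=0$ and any nonzero real weights supported on $k$ sites. Since $1-\cos t\ge\frac12\sin^2t$,
$$\mathbb E(1-\cos\tilde m_z)\ge\frac{\mathbb E\langle w,\sin\varepsilon\rangle^2}{2\|w\|_1^2}\ge\frac ck .$$
On a planar window of side $L=L_j$ this is $cL^{-2}$, whereas (4) achieves $CL^{-2-2j}$ at low noise.

**Remark 3.2.** The integer part in Theorem 1 has a heuristic explanation, which the proofs do not use. An unwrapping mistake whose first nonzero moment has order $i$ has energy about $\int|\omega|^{2i-2a}$. In the plane this is finite exactly when $i\ge\lfloor a\rfloor$. Such mistakes occur with positive density, and they act as noise with spectrum $|\omega|^{2\lfloor a\rfloor}$. Against that noise, mistakes of order $\lfloor a\rfloor-1$ have logarithmically divergent energy, so they can be found only when the noise is small. A similar hierarchy of defects appears in two-dimensional melting (Nelson and Halperin 1979).

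### 3.2 Information and unwrapping

For a finitely supported field $h$, let $I(h)$ be the supremum, over finite sets of sites, of the Fisher information about $t$ in the values of $\varepsilon+th$ modulo $2\pi$. It does not depend on $t$ and is invariant under translations of $h$.

Put $\mathcal E(h)=\int|\hat h|^2/s$. When this is finite, the closed linear span of $\varepsilon$ contains a variable $U(h)$ with
$$\mathrm{Cov}(U(h),\varepsilon_x)=h_x,\qquad\mathrm{Var}\,U(h)=\mathcal E(h).$$
We call $U$ the *dual field*. Its spectral density is $1/s$. Let $\mathcal Z$ be the group of finitely supported integer fields $q$ with $\mathcal E(q)<\infty$.

**Proposition 1.** *Let $s>0$ almost everywhere and $\mathcal E(h)<\infty$. Then*
$$I(h)\le\mathbb E\,\mathrm{Var}\big[U(h)\ \big|\ U(q)\ (\mathrm{mod}\ 1),\ q\in\mathcal Z\big].$$

Thus any method that unwraps the dual field gives a lower bound for estimating the trend. The next result is used in both directions: for the upper bound in Theorem 1(ii), and for the lower bound in Theorem 2(ii).

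**Proposition 2.** *Let $d=2$, $j\ge1$ and $A>0$. There are $R_0$ and $\tau_0>0$, depending only on $j$ and $A$, with the following property.*

*Let $0<\tau\le\tau_0$, and let $W=(W_0,W_1,W_2)$ be a centered stationary Gaussian field whose covariance operator lies between $\tau^2\mathrm{Id}$ and $2\tau^2\mathrm{Id}$. Let $\bar k\ge1$, $R_{\bar k}^j\le\xi\le\infty$ and*
$$\phi=\xi^{-1}W_0+\nabla_1^jW_1+\nabla_2^jW_2 .$$
*Let $h$ be a deterministic field with $\|h\|_\infty\le R_{\bar k}^{-j-1}$, and run the procedure of Section 2.3 on $\phi+h$ modulo 1. Then, for every finitely supported $g$,*
$$\big(\mathbb E\langle u_{\bar k}-\phi-h,g\rangle^2\big)^{1/2}\le C\big(\|\nabla^jg\|_2+\|h\|_\infty\|\nabla^jg\|_1+R_{\bar k}^{-A}\|g\|_1\big),$$
*where $C$ depends only on $j$, $A$ and $\tau$. The value $u_{\bar k}(x)$ depends only on the input in $B(x,R_{\bar k})$.*

## 4 Conclusions, limitations, and further research

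For wrapped Gaussian errors on a grid, the parallel between circular and real-valued regression holds under (A2) with $a\le0$, and the arctangent estimator is then rate optimal. It breaks down for antipersistent errors and for noisy CAR errors of long range. In the plane, the correlation function of the unwrapped errors does not determine the minimax rate, or even whether consistent estimation is possible.

Our results leave a gap between the low-noise and high-noise regimes. For a fixed correlation function, $\mathcal R_n$ is nondecreasing in $\sigma$, because independent noise can be added to the data. We have not proved that there is a single critical value. For $a\ge2$, Remark 3.2 suggests that the rate may pass through intermediate integer values of $a$. The case $a\ge d/2$ in dimensions other than two is also not covered.

Estimator (4) is a theoretical construction. It uses an exhaustive search and very large constants, so we report no numerical study. A practical version, with $j$ and the bandwidth chosen from the data, would be of interest. So would extensions to irregular designs and to projected Gaussian errors.

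## Appendix. Proofs

### A.1 Preliminary bounds

Suppose that $g$ is supported in a cube of side $L$ and $\|\nabla^kg\|_\infty\le C_kL^{-k}$ for all $k$. Summation by parts gives $|\hat g(\omega)|\le C_kL^d(1+L|\omega|)^{-k}$. Hence
$$\int|\hat g|^2|\omega|^{2b}\le CL^{d-2b},\qquad b>-d/2. \tag{5}$$
This applies to $L^dw$ and to $K(\cdot/L)$.

By the Cameron–Martin formula, the law of $\varepsilon+th$ has density $\exp\{tU(h)-t^2\mathcal E(h)/2\}$ with respect to that of $\varepsilon$. The score at $t=0$ of any set of observations is therefore the conditional expectation of $U(h)$ given them. In particular, their Fisher information is at most $\mathcal E(h)$, whether or not they are wrapped.

**Lemma 1.** *Fix an integer $J\ge0$ and let $h_L=L^J\nabla_1^JK(\cdot/L)$, where $L\le N$ and $L\to\infty$. Then*
$$\mathcal R_n\ge c\min\{(L/N)^{2\beta},\,1/I(h_L)\}.$$
*The same bound holds for $\mathcal R_n^E$, with $\mathcal E(h_L)$ in place of $I(h_L)$.*

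*Proof.* The functions $y\mapsto h_L(Ly)$ on $\mathbb R^d$ converge, with all derivatives, to $\partial_1^JK\not\equiv0$. For large $L$ they are supported in $(0,1)^d$, and $\|h_L\|_2^2\asymp L^d$.

Place $\lfloor N/L\rfloor^d$ disjoint cubes of side $L$ in $\Lambda$. Consider the trends that equal, on each cube, either 0 or a translate of $\delta h_L$. They belong to $\mathcal M$ if $\delta\le c(L/N)^\beta$. Two of them that differ on one cube give laws at total variation distance at most $\delta I(h_L)^{1/2}/2$. This is at most $1/2$ if $\delta^2I(h_L)\le1$.

Since $1-\cos(u-v)=|e^{\mathrm iu}-e^{\mathrm iv}|^2/2$, the losses of any estimate on that cube under the two trends add up to at least $c\delta^2L^d/n$. Apply the two-point testing bound on each cube and sum, as in Assouad's lemma (Tsybakov 2009, Section 2.7). This gives $\mathcal R_n\ge c\delta^2$. The real-valued case is identical. ∎

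For the arctangent estimator, put $T=\langle w,e^{\mathrm i\Theta}\rangle$ and $\ell=\mathbb Ee^{\mathrm i\varepsilon_0}>0$. The function $e^{\mathrm im}$ is $\beta$-Hölder, so (2) gives $|\mathbb ET/\ell-e^{\mathrm im_z}|\le C(L/N)^\beta$. Consequently,
$$|e^{\mathrm i\tilde m_z}-e^{\mathrm im_z}|\le2|T/\ell-e^{\mathrm im_z}|\le C(L/N)^\beta+2|T-\mathbb ET|/\ell. \tag{6}$$

Let $\Sigma$ be the covariance matrix of $\varepsilon$ on $Q$, and $\|\Sigma\|$ its operator norm. The real and imaginary parts of $T$ are Lipschitz functions of a standard normal vector, with constant $\|\Sigma\|^{1/2}\|w\|_2$. Gaussian concentration yields
$$\mathbb P(|T-\mathbb ET|>t)\le4\exp(-ct^2L^d/\|\Sigma\|). \tag{7}$$
We always have $\|\Sigma\|\le\sup s$. Under (A2) with $a<0$, we have $\|\Sigma\|\le CL^{-2a}$. To see this, split $\int|\hat v|^2s$ at $|\omega|=1/L$ and use $|\hat v|^2\le L^d\|v\|_2^2$ for $v$ supported in $Q$.

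### A.2 Upper bounds on the information

*Proof of Proposition 1.* For $q\in\mathcal Z$, define
$$Z_q=e^{2\pi U(q)-2\pi^2\mathcal E(q)},\qquad Z_q'=e^{2\pi\mathrm iU(q)+2\pi^2\mathcal E(q)} .$$
Both have mean one. The variable $Z_q$ is the density of the shift by $2\pi q$, which does not change the wrapped data. Its conditional expectation given those data is therefore 1. For any finitely many complex numbers $c_q$, it follows that
$$I(h)\le\mathbb E\Big|U(h)-\sum_qc_q(Z_q-1)\Big|^2 .$$

Gaussian integration gives
$$\mathbb EZ_qZ_{q'}=\mathbb EZ'_q\overline{Z'_{q'}}=e^{4\pi^2\mathrm{Cov}(U(q),U(q'))},$$
$$\mathbb E\,U(h)Z_q=\mathbb E\,\mathrm iU(h)\overline{Z_q'}=2\pi\,\mathrm{Cov}(U(h),U(q)).$$
These identities express the unitarity of the Fourier–Wiener transform. They show that the preceding bound equals
$$\mathbb E\Big|\mathrm iU(h)-\sum_qc_q(Z'_q-1)\Big|^2 .$$

Let $\mathcal F$ be the $\sigma$-field generated by the variables $U(q)$ modulo 1. Since $\mathcal Z$ is a group, the span of the $Z_q'$ is an algebra of bounded functions. It contains the constants, is closed under conjugation and generates $\mathcal F$. It is therefore dense in $L^2(\mathcal F)$, and the span of the $Z_q'-1$ is dense in the mean-zero subspace. Taking the infimum over the $c_q$ proves the claim. ∎

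**Lemma 2.** *Let $j\ge0$ be an integer such that $\int(|\omega|^{2j}/s)^{1+\epsilon}<\infty$ for some $\epsilon>0$. Then $I(\nabla_1^ju)\le C\|u\|_2^2$ for all finitely supported $u$.*

*Proof.* Write $\nabla_1^ju=q*u$, where $q\in\mathcal Z$, and put $U_x=U(q(\cdot-x))$. This stationary field has spectral density $|\hat q|^2/s\in L^{1+\epsilon}$. By the Hausdorff–Young inequality, its correlation function $\varrho$ satisfies $\sum_z|\varrho(z)|^{k_0}<\infty$ for some integer $k_0$.

The map $F\mapsto(\mathbb E[F(U_0)U_0^k])_{0\le k<k_0}$ sends the real trigonometric polynomials of period 1 onto $\mathbb R^{k_0}$. Otherwise, some nonzero polynomial $P$ would satisfy $\mathbb E[P(U_0)e^{2\pi\mathrm ilU_0}]=0$ for all $l\in\mathbb Z$. This is impossible, because that expectation is a nonzero polynomial in $l$ times a Gaussian factor.

We can thus choose $F$ so that $\Gamma(t)=t-F(t)$ is orthogonal, under the law of $U_0$, to all polynomials of degree less than $k_0$. As in Breuer and Major (1983), the Hermite expansion of $\Gamma$ gives $|\mathbb E\,\Gamma(U_x)\Gamma(U_y)|\le C|\varrho(x-y)|^{k_0}$. The variable $\sum_xu_xF(U_x)$ is $\mathcal F$-measurable, and $U(q*u)=\sum_xu_xU_x$. Proposition 1 now yields
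$$I(\nabla_1^ju)\le\mathbb E\Big(\sum_xu_x\Gamma(U_x)\Big)^2\le C\|u\|_2^2 .\qquad∎$$

**Lemma 3.** *Let $d=2$ and let $J\ge1$ be an integer. There is $\tau_1=\tau_1(J)$ such that $s\ge\tau_1^2\lambda_J$ implies $I(h)\le C\|h\|_2^2$ for all finitely supported $h$.*

*Proof.* For a pair of fields $Y=(Y_1,Y_2)$, put $\mathcal DY=\nabla_1^JY_1+\nabla_2^JY_2$. We may write $\varepsilon=\mathcal DW+\varepsilon'$, where the $W_i(x)$ are independent $N(0,\tau_1^2)$ variables and $\varepsilon'$ is independent of them. The wrapped data depend on $W$ only modulo $2\pi$.

Given $\epsilon>0$, the wrapped density of $W_i(x)$ exceeds $(1-\epsilon/2)/(2\pi)$ when $\tau_1$ is large. So each wrapped variable can be generated from an independent label. With probability $1-\epsilon$ it is *free* and uniformly distributed. Otherwise it has a smooth positive density, with finite Fisher information $I_*$ for location.

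Fix a finite set $\Lambda'$ of observed sites. Suppose that $Y$ is finitely supported, is determined by the labels, and satisfies $\mathcal DY=h$ on $\Lambda'$. Shifting $W$ by $tY$ shifts the data by $th$, and does not change the law of the free variables. Revealing the labels and the shifted wrapped variables can only increase the information. The information is therefore at most
$$I_*\,\mathbb E\sum_{(i,y)\text{ not free}}Y_i(y)^2. \tag{8}$$

To construct $Y$, we use the following fact. Let $v$ be supported in a rectangle that contains a $J\times J$ block. Then $v=v'+\mathcal DY$, where $v'$ is supported in the block and $Y$ in the rectangle. Moreover, $\|Y\|_\infty/\|v\|_1$ is bounded by a polynomial in the diameter of the rectangle. Indeed, in one dimension, Lagrange interpolation gives a field on $J$ prescribed consecutive sites with the same moments of order less than $J$ as $v$. Summing the difference $J$ times gives $Y$. Apply this first to the rows and then to the columns.

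Tile the plane with $J\times J$ blocks, and call a block *open* if all its $2J^2$ variables are free. Let $\rho_x\ge J$ be the least integer such that the square of half-side $\rho_x$ centered at $x$ contains a block of an infinite open cluster. If $\rho_x>r$, a circuit of at least $cr$ closed blocks, with diagonal steps allowed, surrounds or meets the block of $x$. Counting circuits shows that $\mathbb P(\rho_x>r)\le Ce^{-cr}$ when $\epsilon$ is small.

Use the fact above to move a unit mass at $x$ to such a block. Then move it along a path of adjacent open blocks, two blocks at a time, until it lies outside $\Lambda'$. The second stage involves only free variables. We obtain a finitely supported $Y^x$ such that $\mathcal DY^x$ equals the unit mass at $x$ on $\Lambda'$. At variables that are not free,
$$|Y^x_i(y)|\le C\rho_x^C\,\mathbf 1\{|y-x|\le2\rho_x\}.$$
The right side has $L^2(\mathbb P)$ norm at most $Ce^{-c|y-x|}$. Take $Y=\sum_xh_xY^x$. The inequalities of Minkowski and Young bound (8) by $C\|h\|_2^2$. ∎

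### A.3 Proof of Proposition 2

We use Theorem 1(i) of Chen et al. (2015). It states that if a centered Gaussian vector $(X_1,\dots,X_r)$ has covariance at most twice its block diagonal part, then, for nonnegative measurable $F_i$,
$$\mathbb E\prod_iF_i(X_i)\le\prod_i\big(\mathbb EF_i(X_i)^2\big)^{1/2}. \tag{9}$$
By our covariance assumption, this applies to the restrictions of $W$ to disjoint finite sets.

Put $D=\max\{8A+8,(4j+27)\gamma\}$. We choose $R_0$ large in terms of $j$ and $D$, and then $\tau_0$ small. In Steps 1 to 4, constants $C$ depend only on $j$.

For large $R_0$, a test at $x$ with index $i$ equals $(y-x)^\alpha$ when $|y-x|\le2r_i$, and vanishes when $|y-x|\ge r_{i+1}/2$. Note that $r_{i+1}\le\rho$. In each derivative of order $j$, at least one derivative falls on the cutoff. Hence $|\nabla^jg(y)|\le C/(|y-x|\log R)$, and $\nabla^jg$ is supported in $r_i\le|y-x|\le r_{i+1}$. It follows that
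$$\|\nabla^jg\|_2^2\le\frac C{\log R},\qquad\|\nabla^jg\|_\infty\le R^{2-\gamma},\qquad\|g\|_2^2\le C\rho^{2j}. \tag{10}$$

**Step 1: decomposition of the error.** Put $b_0=u_0-\phi-h$, which is an integer field. At step $k$, call a $\rho$-component of the support of $b_{k-1}-f_k$ *settled* if its diameter is at most $2M_1\rho$ and the restriction of $b_{k-1}-f_k$ to it is neutral and bounded by $2R^2$.

If $x$ is the lexicographically first site of a settled component, let $v_{k,x}$ be that restriction. Otherwise let $v_{k,x}=0$. Put $v_k=\sum_xv_{k,x}$ and $b_k=b_{k-1}-f_k-v_k$. Then
$$u_k=\phi+h+\sum_{l=1}^kv_l+b_k. \tag{11}$$
Corrections for different components have disjoint supports, so $|f_k|\le R_{k-1}^2$. Also $|b_k|\le|b_{k-1}|+|f_k|$. Since $R_k=R\rho$, we obtain
$$|b_k|\le|b_0|+R_k,\qquad\|v_{k,x}\|_1\le R_k^3,\qquad\operatorname{supp}v_{k,x}\subset B(x,R_k/4). \tag{12}$$

All these constructions commute with translations. The quantities $f_k(x)$, $b_k(x)$ and $v_{k,x}$ are determined by $b_{k-1}$ and the test values of $u_{k-1}$ at sites within distance $C\rho$ of $x$. By induction, they and $u_k(x)$ depend only on $\phi+h$ in $B(x,R_k/2)$, and so only on $W$ in $B(x,R_k)$. The field $u_k$ uses $\phi+h$ only modulo 1.

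**Step 2: a few clusters are always settled.** Step $k$ uses $u_{k-1}$ only through its test values. Suppose that these values are $\langle b,g\rangle+\eta_g$, where $b$ is simple and $|\eta_g|<1/4$ for all tests. We show that every $\rho$-component of the support of $b-f_k$ is settled.

Call the $\rho$-components of the support of $b$ *islands*. There are at most $M$, each of diameter at most $2M\rho$. The support of a test meets at most one island, and it must meet one if the test raises an alarm. The alarms raised by one island lie in a single $10M\rho$-component. All alarms lie in $M$ balls of radius $\rho$. Hence there are at most $M$ components $\mathcal A$, each of diameter at most $12M^2\rho$.

Given $\mathcal A$, let $f$ be the restriction of $b$ to the islands that raise an alarm in $\mathcal A$. It is simple and supported within $3M\rho$ of $\mathcal A$. Consider a test at a site within $4M\rho$ of $\mathcal A$. If it meets one of these islands, its value after subtracting $f$ is $\eta_g$. If it does not, its value is unchanged. In that case it raises no alarm, since the alarm would belong to $\mathcal A$ and the test would then meet one of these islands. So a correction exists for each $\mathcal A$, although the selected one may differ from $f$.

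A selected correction only affects tests at sites within $4M\rho$ of its own component, and these neighborhoods are disjoint. After subtracting $f_k$, no alarm remains. Thus $|\langle b-f_k,g\rangle|<3/4$ for all tests.

The field $b-f_k$ is bounded by $2R^2$ and supported in at most $M_1$ balls of radius $2R$. Their centers determine fewer than $1/\theta$ distances, so some interval $(r_i,r_{i+1}]$ contains none of them. As $r_{i+1}\ge4r_i$, being at distance at most $r_i$ is an equivalence relation on the centers.

Take a center $x$. The tests at $x$ with index $i$ equal $(y-x)^\alpha$ on the balls of its class and vanish on all the other balls. The moments of order less than $j$ of $b-f_k$ on that class are therefore integers of absolute value less than $3/4$. So they vanish. The balls of a class form a set of diameter at most $4r_i\le\rho$. Each $\rho$-component of the support is thus a union of neutral pieces and has diameter at most $2M_1\rho$. It is settled.

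**Step 3: concentration of the neutral mistakes.** Let $g$ be any finitely supported field, and fix $l\ge1$. Put
$$Y_x=\langle v_{l,x},g\rangle,\qquad\mu_x=\max_{B(x,R_l)}|\nabla^jg|,\qquad\pi_l=\sup_x\mathbb P(v_{l,x}\ne0).$$
By the discrete Taylor formula, $g$ is within $CR_l^j\mu_x$ of a polynomial of degree less than $j$ on $B(x,R_l/4)$. Neutrality and (12) give
$$|Y_x|\le CR_l^{j+3}\mu_x\mathbf 1\{v_{l,x}\ne0\},\qquad\sum_x\mu_x^q\le CR_l^2\|\nabla^jg\|_q^q\quad(q=1,2). \tag{13}$$

Split $\mathbb Z^2$ into its $S=9R_l^2$ residue classes modulo $3R_l$. Within a class, the $Y_x$ depend on $W$ in disjoint balls. Hölder's inequality across classes and (9) within them give
$$\mathbb Ee^{t\sum_x(Y_x-\mathbb EY_x)}\le\prod_x\big(\mathbb Ee^{2St(Y_x-\mathbb EY_x)}\big)^{1/(2S)}.$$
A centered variable $Z$ with $|Z|\le1$ satisfies $\mathbb Ee^Z\le e^{\mathbb EZ^2}$. By (13), whenever $|t|R_l^{j+6}\|\nabla^jg\|_\infty\le1$,
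$$\log\mathbb Ee^{t(\langle v_l,g\rangle-\mathbb E\langle v_l,g\rangle)}\le Ct^2R_l^{2j+10}\pi_l\|\nabla^jg\|_2^2. \tag{14}$$

When $h=0$, stationarity and neutrality give $\mathbb Ev_l(y)=\mathbb E\sum_zv_{l,0}(z)=0$. In that case $\mathbb E\langle v_l,g\rangle=0$.

**Step 4: induction over scales for $h=0$.** We prove that, for $k\le\bar k$,
$$\mathbb P(b_k(0)\ne0)\le R_k^{-D}\quad(k\ge0),\qquad\pi_k\le R_k^{-4j-24}\quad(k\ge1). \tag{15}$$
The case $k=0$ holds for small $\tau_0$, since $\mathrm{Var}\,\phi_0\le C\tau^2$. Assume (15) at all levels below $k$.

For a test $g$ of step $k$, put
$$\eta_g=\langle u_{k-1}-b_{k-1},g\rangle=\langle\phi,g\rangle+\sum_{1\le l<k}\langle v_l,g\rangle .$$
By (10) and $\xi\ge(R\rho)^j$, we have $\mathrm{Var}\langle\phi,g\rangle\le C\tau^2/\log R$. Apply Hölder's inequality with exponent 2 for $\phi$ and $2^{l+1}$ for $v_l$. For $|t|\le R$, inequality (14) applies at $2^{l+1}t$, because $2^{l+1}\le R_l\le R$ and $\gamma=j+10$. We get
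$$\log\mathbb Ee^{t\eta_g}\le\frac{Ct^2}{\log R}\Big(\tau^2+\sum_{l\ge1}2^{l+1}R_l^{-2}\Big)\le\frac{Ct^2(\tau^2+R_0^{-1})}{\log R}.$$

Take $t=\pm8(D+3)\log R_k$. For large $R_0$ and small $\tau_0$, uniformly in $k$, we have $|t|\le R$ and the right side is at most $|t|/8$. Thus $\mathbb P(|\eta_g|\ge1/4)\le2R_k^{-D-3}$. Let $F_1$ be the event that $|\eta_g|\ge1/4$ for some test at a site of $B(0,R_k)$. Then $\mathbb P(F_1)\le CR_k^{-D-1}$.

Let $b$ be the restriction of $b_{k-1}$ to $B(0,R_k)$, and let $F_2$ be the event that $b$ is not simple. By (12), on $F_2$ either $|b_0|>R$ somewhere in that ball, or the support of $b$ contains $M+1$ sites at mutual distances greater than $2R$. Gaussian tails and (9) give
$$\mathbb P(F_2)\le CR_k^2e^{-R}+(CR_k^2R^{-D/2})^{M+1}\le CR_k^2e^{-R}+R^{-D(M+1)/4}.$$
Since $M=4\gamma$, it follows that $\mathbb P(F_1\cup F_2)\le R_k^{-D}$ for large $R_0$.

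Outside $F_1\cup F_2$, apply Step 2 to $b$, setting $\eta_g=0$ for tests at sites outside $B(0,R_k)$. By the locality established in Step 1, these modifications do not affect $b_k(0)$. Hence $b_k(0)=0$, which proves the first bound in (15).

If $v_{k,0}\ne0$, then $b_{k-1}(0)\ne0$ or there is an alarm within $3M\rho$ of the origin. So $F_1$ occurs or $b\ne0$. Therefore
$$\pi_k\le R_k^{-D}+CR_k^2R^{-D}\le R_k^{3-D/\gamma}\le R_k^{-4j-24}.$$

**Step 5: general $h$.** Write $\mathbb P_0$ and $\mathbb P_h$ for the laws of $\phi$ and $\phi+h$. Fix $x$ and $l\le\bar k$. Summing $h$ along rows $j$ times gives a field $\Upsilon$, supported in $B(x,R_l)$, such that $\nabla_1^j\Upsilon=h$ on $B(x,R_l/2)$ and
$$\|\Upsilon\|_2\le CR_l^{j+1}\|h\|_\infty\le C.$$
On $B(x,R_l/2)$, adding $h$ amounts to shifting $W_1$ by $\Upsilon$. The likelihood ratio $\mathcal L$ of this shift, for $W$ restricted to $B(x,R_l)$, satisfies
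$$\mathbb E(\mathcal L-1)^2\le e^{\|\Upsilon\|_2^2/\tau^2}-1\le CR_l^{2j+2}\|h\|_\infty^2\le C.$$

The Cauchy–Schwarz inequality, (13) and (15) now give
$$\mathbb P_h(v_{l,x}\ne0)\le CR_l^{-2j-12},\qquad\mathbb P_h(b_{\bar k}(x)\ne0)\le CR_{\bar k}^{-D/2},$$
$$|\mathbb E_hY_x-\mathbb E_0Y_x|\le CR_l^{-8}\|h\|_\infty\,\mu_x .$$
Letting $t\to0$ in (14) bounds the variance of $\langle v_l,g\rangle$ by $CR_l^{-2}\|\nabla^jg\|_2^2$. Since $\sum_x\mathbb E_0Y_x=0$, its mean is at most $CR_l^{-6}\|h\|_\infty\|\nabla^jg\|_1$ in absolute value.

Finally, (12) and Hölder's inequality give
$$\big(\mathbb E_hb_{\bar k}(x)^2\big)^{1/2}\le CR_{\bar k}^{1-D/8}\le CR_{\bar k}^{-A}.$$
Substituting these bounds in (11) and summing over $l$ completes the proof. ∎

### A.4 Proofs of the theorems

*Proof of Theorem 3.* By (6) and (7), the risk of (3) is at most
$$C\{(L/N)^{2\beta}+\|\Sigma\|L^{-d}\}.$$
Take $L=L_0$ when $s$ is bounded, and $L=L_a$ under (A2) with $a<0$. This gives the upper bounds.

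For the lower bounds, apply Lemma 1 with $J=0$ and the same values of $L$. If $\int s^{-1-\epsilon}<\infty$, Lemma 2 with $j=0$ gives $I(h_L)\le CL^d$. This case includes (A2) with $0\le a<d/2$. If $a<0$, then $I(h_L)\le\mathcal E(h_L)\le CL^{d+2a}$ by (5). ∎

*Proof of Theorem 1.* With real responses, $\langle w,m+\varepsilon\rangle$ has bias $O((L/N)^\beta)$ and, by (5), variance $O(L^{-2-2a})$. For $J\ge\max\{a,0\}$, (5) also gives $\mathcal E(h_L)\le CL^{2+2a}$. Taking $L=L_a$ and using Lemma 1, we obtain $\mathcal R_n^E\asymp\psi_n(a)$.

Part (i) is contained in Theorem 3. Let $a\ge1$ and $j=\lfloor a\rfloor$.

*High noise.* If $\sigma$ is large, then $s\ge\tau_1^2\lambda_{\lceil a\rceil}$. Lemmas 3 and 1, with $L=L_0$, give $\mathcal R_n\ge c\psi_n(0)$. Since $s$ is bounded, (6) and (7) give the matching upper bound.

*Low noise, lower bound.* Since $2(a-j)<2$, Lemma 2 applies for every $\sigma$. With $J=j$, it gives
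$$I(h_L)\le CL^{2j}\|K(\cdot/L)\|_2^2\le CL^{2+2j}.$$
Lemma 1 with $L=L_j$ gives $\mathcal R_n\ge c\psi_n(j)$.

*Low noise, upper bound.* Let $W_i'$ be obtained from $\varepsilon/(2\pi)$ by the linear filter with transfer function $(e^{-\mathrm i\omega_i}-1)^j/\lambda_j(\omega)$. Then
$$\varepsilon/(2\pi)=\nabla_1^jW_1'+\nabla_2^jW_2'.$$
The spectral density matrix of $W'$ has norm $s/(4\pi^2\lambda_j)$. This is at most $\tau_0^2$ when $\sigma\le\sigma_0(a,\kappa)$. Hence $\phi=\varepsilon/(2\pi)+\Delta$ satisfies the assumptions of Proposition 2, with $W_i=W_i'+W_i''$, $\tau=\tau_0$ and $\xi=\infty$.

Let $L=L_j$. We handle the dependence of $P$ on the data by Le Cam's discretization device. By (6) and (7), all the pilot values are within $1/L$ of the true angles, except on an event of probability at most $C\exp\{-c(L_0/L)^2\}$. This is smaller than any power of $1/N$.

The oscillation of $m$ on $Q$ tends to zero. Outside the exceptional event, the lifted values therefore equal $m_x+2\pi k+O(1/L)$ at all nodes $x$, with a common integer $k$ that ranges over a bounded set. They are multiples of $2\pi/L$. So $P$ belongs to a deterministic set $\mathcal P$, which depends on $m$ and has bounded cardinality.

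On $Q$, the trend is within $C(L/N)^\beta\le C/L$ of its Taylor polynomial, and interpolation at the nodes is uniformly stable. Thus each $P\in\mathcal P$ satisfies $|m+2\pi k-P|\le C/L$ on $Q$ for some integer $k$.

Fix such a $P$. Put $h=(m+2\pi k-P)/(2\pi)$ on $Q$, and $h=0$ elsewhere. On $Q$, the input of the procedure is $\phi+h$ modulo 1. For large $N$, we have $\|h\|_\infty\le C/L\le R_{\bar k}^{-j-1}$, and the $R_{\bar k}$-neighborhood of the support of $w$ lies in $Q$. By (2), estimator (4) computed with this $P$ equals
$$2\pi k+\langle w,m\rangle+\langle w,\varepsilon\rangle+2\pi\langle w,u_{\bar k}-\phi-h\rangle .$$

We have $|\langle w,m\rangle-m_z|\le CL^{-1-j}$ and $\mathrm{Var}\langle w,\varepsilon\rangle\le CL^{-2-2j}$. Moreover, $R_{\bar k}\ge L^{1/(\gamma(j+2))}$, so (2) and the choice of $A$ give
$$\|\nabla^jw\|_2+\|h\|_\infty\|\nabla^jw\|_1+R_{\bar k}^{-A}\|w\|_1\le CL^{-1-j}.$$
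By Proposition 2, the expected loss at $z$ for this $P$ is at most $CL^{-2-2j}$. Sum over $\mathcal P$ and add the contribution of the exceptional event. The expected loss of (4) is then at most $C\psi_n(j)$, uniformly in $z$ and $m$. ∎

*Proof of Theorem 2.* Let $L=\lfloor(\xi N^\beta)^{1/(\beta+1)}\rfloor$. Then
$$(L/N)^{2\beta}\asymp\xi^2/L^2\asymp n^{-(1-\nu)\beta/(\beta+1)}.$$
We have $\mathrm{Var}\langle w,\varepsilon\rangle\le\|w\|_2^2\sup s\le C\xi^2/L^2$. With $J=0$, (5) gives $\mathcal E(h_L)\le C(1+L^2/\xi^2)$. Together with Lemma 1, these bounds give the rate of $\mathcal R_n^E$.

(i) The covariance function of $\varepsilon$ is $\sigma^2G$, where
$$G(z)=\int_0^\infty e^{-t/\xi^2}p_t(z)\,dt$$
and $p_t$ is the random walk kernel with Fourier transform $e^{-t\lambda_1}$. Thus $G\ge0$ and $\sum_zG(z)=\xi^2$. We use the standard heat kernel bounds $p_t(z)\le C/(1+|z|)^2$ and, for $t\ge1$, $p_t(z)\le(4\pi t)^{-1}+Ct^{-2}$. Splitting the integral at $t=(1+|z|)^2$ gives
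$$G(z)\le\frac1{2\pi}\log_+\frac{\xi}{1+|z|}+C .$$

If $\sigma^2<4\pi$, it follows that
$$\sum_z(e^{\sigma^2G(z)}-1)\le C\sum_{|z|\le\xi}\Big(\frac\xi{1+|z|}\Big)^{\sigma^2/(2\pi)}+C\sum_{|z|>\xi}G(z)\le C\xi^2 .$$
The covariance of $e^{\mathrm i\varepsilon_x}$ and $e^{\mathrm i\varepsilon_y}$ is $\ell^2(e^{\sigma^2G(x-y)}-1)$. Therefore $\ell^{-2}\mathbb E|T-\mathbb ET|^2\le C\xi^2/L^2$, and (6) gives the upper bound. The lower bound follows from $\mathcal R_n\ge\mathcal R_n^E$.

(ii) The dual field has spectral density $\sigma^{-2}(\xi^{-2}+\lambda_1)$. It therefore has the law of $\phi$ in Proposition 2, with $j=1$, $\tau=1/\sigma$ and independent variables $W_i(x)$. Every unit mass belongs to $\mathcal Z$.

Take $A=2\gamma/\nu$ and $\sigma_2=1/\tau_0$. Let $\bar k$ be the largest integer with $R_{\bar k}\le\xi$. Then $R_{\bar k}\ge\xi^{1/\gamma}$, so $R_{\bar k}^{-A}\le N^{-2}$. Run the unwrapping procedure on the dual field modulo 1, and let $g=K(\cdot/N)$. Propositions 1 and 2 give
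$$I(g)\le\mathbb E\langle u_{\bar k}-\phi,g\rangle^2\le C\big(\|\nabla g\|_2+N^{-2}\|g\|_1\big)^2\le C .$$
Lemma 1 with $L=N$ and $J=0$ now yields $\mathcal R_n\ge c$. In this case its proof uses only the two trends $0$ and $\delta K$, with $\delta>0$ independent of $N$. ∎
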